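\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=25mm]{geometry}
\newcommand{\bx}{\bm{x}}\newcommand{\bb}{\bm{\beta}}\newcommand{\bv}{\bm{v}}
\newcommand{\bd}{\bm{d}}\newcommand{\bU}{\bm{U}}\newcommand{\bY}{\bm{Y}}
\newcommand{\bmu}{\bm{\mu}}\newcommand{\bom}{\bm{\omega}}
\newcommand{\bh}{\hat{\bm{\beta}}_{\gamma}}\newcommand{\hv}{\hat{\bm{v}}_n}
\newcommand{\ve}{\varepsilon}\newcommand{\gam}{\gamma}
\newcommand{\R}{\mathbb{R}}\newcommand{\mcb}{\mathcal{B}}\newcommand{\mcc}{\mathcal{C}}
\newcommand{\mcf}{\mathcal{F}}\newcommand{\mco}{\mathcal{O}}
\newcommand{\cip}{\xrightarrow{p}}\newcommand{\cil}{\xrightarrow{\mathcal{L}}}
\newcommand{\sumi}{\sum_{i=1}^n}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{Assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

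\begin{document}

\begin{center}
\textbf{\Large Necessary and sufficient conditions for asymptotic normality in robust relative error estimation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The maximum $\gam$-likelihood estimator is a robust version of relative error estimation in multiplicative regression. Its existing asymptotic theory requires outlier-free data, a bounded parameter space, and predictors with super-exponential moments. We assume only the moments that appear in the asymptotic covariance matrix, allow an unbounded parameter space, and give a necessary and sufficient condition for the normal limit. For i.i.d.\ predictors it reads $t^2P\{|\bx|>t(1+|\bx^T\bb_0|)\}\to0$. At the boundary of this condition, the estimator is asymptotically a projection onto a random polyhedron. For i.i.d.\ predictors with finite variance, our moment assumption is itself necessary for $\sqrt n$-consistency. The results allow nonsmooth losses, misspecified noise, and any proportion below one of remote outliers, and we find the sharp threshold for how remote they must be. We also correct the previously stated covariance matrix and estimate it consistently.
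\end{abstract}
\noindent{\bf Key Words}: asymptotic normality; $\gam$-divergence; heavy-tailed predictors; relative error estimation; robust estimation

\section{Introduction}

When the response is positive, as are prices, lifetimes and energy loads, a prediction is commonly judged by its ratio to the observed value. Loss functions built on this ratio were studied by Chen {\it et al.}\ \cite{C10,C16}. These losses are unbounded, so a few extreme responses can dominate the fit. Hirose and Masuda \cite{HM} therefore combined them with the $\gam$-cross entropy of Fujisawa and Eguchi \cite{FE}, in the regression form of Kawashima and Fujisawa \cite{KF17}.

The main theorem of \cite{HM} states that the resulting estimator is asymptotically normal. It assumes a bounded parameter space, a correctly specified noise density with three derivatives, and predictors for which $\exp(c|\bx|^{1+c'})$ is integrable for some $c,c'>0$. The last condition excludes even exponentially distributed predictors, however small $\gam$ is. The normal approximation in the presence of outliers was examined there only by simulation.

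Several related limit theorems are available. Fujisawa and Eguchi \cite{FE} and Kanamori and Fujisawa \cite{KaF} treated i.i.d.\ samples under heavy contamination. For regression, sufficient conditions for normality were given by Ghosh and Basu \cite{GB} and Martin \cite{M} for the density-power divergence, and by Castilla {\it et al.}\ \cite{CJP} for the R\'enyi pseudodistance. Eguchi and Masuda \cite{EM} studied volatility models with a bounded parameter space and finitely many contaminations. Hammouda {\it et al.}\ \cite{HNS} showed that the Welsch estimator discards remote outliers in linear regression with sub-Gaussian predictors. All these regression criteria are sums over the observations. In contrast, the criterion of \cite{HM} contains the logarithm of the empirical moment generating function of the predictors. Without exponential moments, its population version can be infinite arbitrarily close to the true value, and the usual $M$-estimation theorems do not apply. To our knowledge, no necessary condition for normality has been given for this estimator.

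In this paper we determine when the normal limit holds. Whenever the moments in the covariance matrix exist, the global minimizer is shown to be $\sqrt n$-consistent. Extreme predictors add a convex barrier to the local quadratic expansion of the criterion, and the normal limit holds exactly when this barrier vanishes. The sufficiency part covers the whole setting of \cite{HM}, as well as nonsmooth losses, misspecified noise and a fixed proportion of remote outliers. It also shows that a term is missing from the covariance matrix stated in \cite{HM}.

Sections \ref{s:model} and \ref{s:est} introduce the model and the estimator. Section \ref{s:th} contains the results, and Section \ref{s:disc} discusses their limits. The main theorem is proved in Appendix \ref{a:main}, and the other statements in Appendices \ref{a:two} and \ref{a:cont}.

\section{Relative error model with outliers}\label{s:model}

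Let $(\mcf_i)_{i\ge0}$ be a filtration. The predictor $\bx_i\in\R^p$ is $\mcf_{i-1}$-measurable, so serial dependence is allowed. The noise variables $\ve_i\in(0,\infty]$ are identically distributed, and $\ve_i$ is $\mcf_i$-measurable and independent of $\mcf_{i-1}$. The value $\infty$ is a label for an outlier. With $\mco_n:=\{i\le n:\ve_i=\infty\}$, we observe $\bx_i$ and
\[
y_i=\exp(\bx_i^T\bb_0)\,\ve_i\quad(i\notin\mco_n),\qquad
y_i=\exp(\bx_i^T\bb_0)\,\ve^*_{n,i}\quad(i\in\mco_n).
\]
The set $\mco_n$ is not observed, and the variables $\ve^*_{n,i}\in(0,\infty)$ may depend on $n$ and on the entire sample. The parameter space $\mcb\subset\R^p$ is any set having $\bb_0$ as an interior point. In particular, $\mcb=\R^p$ is allowed.

Given a working density $h$ on $(0,\infty)$, we put $f(y|\bx;\bb):=e^{-\bx^T\bb}h(ye^{-\bx^T\bb})$. The four symmetric relative error criteria reviewed in \cite{HM} correspond to $h(\ve)\propto\ve^{-1}e^{-\rho(\ve)}$ with
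\begin{equation}\label{rho}
\rho(\ve)=\ve+\ve^{-1}-2,\quad (1-\ve)^2+(1-\ve^{-1})^2,\quad |\ve-\ve^{-1}|,\quad (\ve\vee\ve^{-1})-1 .
\end{equation}
The first two are the least product (LPRE) and least squared-sum (LSRE) criteria. The last two are not differentiable at $1$.

\section{Estimation via $\gam$-likelihood}\label{s:est}

Fix $\gam>0$ and let $\theta:=\gam/(1+\gam)$. Up to an additive constant, the negative $\gam$-likelihood function of \cite{HM} is
\[
\ell_{\gam,n}(\bb)=-\frac1\gam\log\frac{A_n(\bb)}{B_n(\bb)^{\theta}},\qquad
A_n(\bb):=\sumi f(y_i|\bx_i;\bb)^\gam,\quad B_n(\bb):=\sumi e^{-\gam\bx_i^T\bb}.
\]
We denote by $\bh$ any measurable choice of a global minimizer over $\mcb$, when one exists. Throughout, we write
\[
\hv:=\sqrt n(\bh-\bb_0),\qquad w(\bx):=e^{-\gam\bx^T\bb_0},\qquad w_i:=w(\bx_i),\qquad z_i:=\log\ve_i,
\]
\[
k(z):=h(e^z)^\gam,\qquad \psi(z):=-k'(z)-\theta k(z),\qquad k(\infty)=\psi(\infty):=0,
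\]
with $k':=0$ where the derivative does not exist. The relation $a\lesssim b$ means that $a\le cb$ for a constant $c$.

\section{Theoretical properties}\label{s:th}

\subsection{Technical assumptions}

\begin{Assumption}[Predictors]\label{A1}
There is a probability measure $\pi$ on $\R^p$, not concentrated on a proper linear subspace, for which $\bar w(\bx):=(1+|\bx|^2)\{w(\bx)+w(\bx)^2\}$ is integrable and $n^{-1}\sumi\zeta(\bx_i)\cip\int\zeta\,d\pi$ for every measurable $\zeta$ with $|\zeta|\lesssim\bar w$.
\end{Assumption}

For stationary ergodic predictors the convergence is automatic. Integrability of $\bar w$ says exactly that the moments
\[
\Pi_j(s):=\int\bx^{\otimes j}e^{-s\bx^T\bb_0}\pi(d\bx),\qquad j=0,1,2,\quad s\in\{\gam,2\gam\},
\]
exist, where $\bx^{\otimes0}=1$, $\bx^{\otimes1}=\bx$ and $\bx^{\otimes2}=\bx\bx^T$. These moments are needed to write down the covariance matrix. We abbreviate $\Pi_j:=\Pi_j(\gam)$.

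\begin{Assumption}[Noise]\label{A2}\leavevmode
\begin{enumerate}
\item The function $(1+\ve)h(\ve)$ is bounded and $E(\ve_1^{-\gam})<\infty$. The function $k$ is Lipschitz on $\R$, and a.s.\ differentiable at $z_1$ on $\{z_1<\infty\}$.
\item The function $q(u):=e^{-\theta u}E\{k(z_1-u)\}$ has its unique maximum at $0$, and $q(u)=q_0-\kappa u^2/2+o(u^2)$ as $u\to0$, with $\kappa>0$.
\item The covariance matrix of $(\psi(z_1),k(z_1))$ is nonsingular.
\end{enumerate}
\end{Assumption}

The noise need not have density $h$. If the model has an intercept, placing the maximum of $q$ at $0$ only normalizes the intercept and does not affect the slopes. The principal example is the following, in which $u_h(\ve):=1+\ve h'(\ve)/h(\ve)$ and $C:=\int h^{1+\gam}d\ve$.

\begin{lemma}[Contaminated model]\label{L:model}
Let $h$ be positive, $(1+\ve)h(\ve)$ bounded, $k$ Lipschitz, and $\int(\ve^{-\gam}+|u_h|)h\,d\ve<\infty$. Suppose that $P(\ve_1=\infty)=\delta\in[0,1)$ and that $\ve_1$ has density $h$ given $\ve_1<\infty$. Then Assumption \ref{A2} holds with
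\[
q_0=(1-\delta)C,\qquad \kappa=(1-\delta)\gam\int(u_h-\theta)^2h^{1+\gam}d\ve .
\]
\end{lemma}

The conditions on $h$ hold for all four densities in \eqref{rho} and for every density admitted in \cite{HM}. Indeed, in these cases $\rho$ grows at least like a power at $0$ and $\infty$, while $|\rho'|$ grows at most like a power.

\begin{Assumption}[Outliers]\label{A3}
For some $\eta_0>0$, with $\lambda(z):=k(z)+\sup_{|u|\le\eta_0}|k'(z+u)|$,
\[
\frac1n\sum_{i\in\mco_n}(1+|\bx_i|^2)\sup_{\bb\in\mcb}f(y_i|\bx_i;\bb)^\gam\cip0,\qquad
\frac1{\sqrt n}\sum_{i\in\mco_n}w_i(1+|\bx_i|)\lambda(\log\ve^*_{n,i})\cip0 .
\]
\end{Assumption}

This is a quantitative form of the tail condition of \cite{FE}. It is void when there are no outliers, and explicit sufficient conditions are given in Section \ref{s:out}.

\subsection{Asymptotic distribution}

Let $\bmu:=\Pi_1/\Pi_0$ and define
\begin{align*}
\bm\xi(\bx,z)&:=w(\bx)\left[\bx\psi(z)-\gam\theta(\bx-\bmu)\{k(z)-q_0\}\right],&
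\Delta&:=\int E\{\bm\xi(\bx,z_1)^{\otimes2}\}\pi(d\bx),\\
J&:=\kappa\Pi_2+\gam\theta^2q_0(\Pi_2-\Pi_0\bmu^{\otimes2}),&
\Sigma&:=J^{-1}\Delta J^{-1}.
\end{align*}
Assumptions \ref{A1} and \ref{A2} make $J$ and $\Delta$ positive definite. We also put $|\bv|_J^2:=\bv^TJ\bv$ and
\[
\bU_n:=\frac{J^{-1}}{\sqrt n}\sumi\bm\xi(\bx_i,z_i),\qquad
\tau(t):=t^2\,\pi\{\bx:|\bx|>t(1+|\bx^T\bb_0|)\}.
\]
The decisive condition is
\begin{equation}\label{T}
T_n(K):=\sumi w_i\,e^{K|\bx_i|/\sqrt n}\,I(|\bx_i|>\sqrt n)\cip0\qquad\text{for every }K>0.\tag{T}
\end{equation}

\begin{Theorem}\label{T1}
Under Assumptions \ref{A1}--\ref{A3}, $\bh$ exists with probability tending to one, and the following statements hold.
\begin{enumerate}
\item[\rm(i)] We have $\hv=O_p(1)$, $\bU_n\cil N_p(\bm0,\Sigma)$, and
\begin{equation}\label{shrink}
|\hv|_J^2+|\hv-\bU_n|_J^2\le|\bU_n|_J^2+o_p(1).
\end{equation}
\item[\rm(ii)] If \eqref{T} holds, then $\hv=\bU_n+o_p(1)$, so that
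\begin{equation}\label{clt}
\sqrt n(\bh-\bb_0)\cil N_p(\bm0,\Sigma).
\end{equation}
Moreover, $\hat\Pi_j(s):=n^{-1}\sumi\bx_i^{\otimes j}\exp(-s\bx_i^T\bh)\cip\Pi_j(s)$ for $j=0,1,2$ and $s\in\{\gam,2\gam\}$.
\item[\rm(iii)] Conversely, if $(\bx_i)$ is strictly stationary, or is independent of $(\ve_i)$, then \eqref{clt} implies \eqref{T}.
\item[\rm(iv)] If every $\bx_i$ has law $\pi$ and $\tau(t)\to0$ as $t\to\infty$, then \eqref{T} holds. If the $\bx_i$ are i.i.d.\ with law $\pi$, then \eqref{clt} holds if and only if $\tau(t)\to0$.
\end{enumerate}
\end{Theorem}

The setting of \cite[Theorem 4.1]{HM} is a special case of (ii). Their Assumptions 1 and 3 imply our Assumption \ref{A1}, and also $\max_{i\le n}|\bx_i|=O_p(\log n)$, so the sum in \eqref{T} is empty with probability tending to one. Their noise is covered by Lemma \ref{L:model} with $\delta=0$.

For predictors with finite variance, the moment condition in Assumption \ref{A1} cannot be weakened either.

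\begin{Theorem}\label{T2}
Let $(\bx_i)$ be stationary, ergodic and independent of $(\ve_i)$, with $E(\bx_1^{\otimes2})$ finite and nonsingular. Under Assumptions \ref{A2} and \ref{A3}, the following are equivalent:
\begin{enumerate}
\item[\rm(a)] $E\{|\bx_1|^2\exp(-2\gam\bx_1^T\bb_0)\}<\infty$;
\item[\rm(b)] $\bh$ exists with probability tending to one and $\hv$ has a normal limit;
\item[\rm(c)] $\bh$ exists with probability tending to one and $\hv=O_p(1)$.
\end{enumerate}
\end{Theorem}

For example, with an intercept and one standard Laplace predictor with slope $b$, the estimator is asymptotically normal at rate $\sqrt n$ exactly when $2\gam|b|<1$.

The next result describes the estimator when $\tau$ is bounded but need not vanish.

\begin{Theorem}\label{T3}
Under Assumptions \ref{A1}--\ref{A3}, suppose that every $\bx_i$ has law $\pi$ and that $\sup_{t>0}\tau(t)<\infty$. Then $\hv=\bv_n^*+o_p(1)$, where $\bv_n^*$ is the projection of $\bU_n$, in the norm $|\cdot|_J$, onto
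\[
\mcc_n:=\{\bv:\ \bx_i^T\bv\ge-\sqrt n\,(1+|\bx_i^T\bb_0|),\ i=1,\dots,n\}.
\]
\end{Theorem}

\begin{remark}
Let $\bx_i=(1,|c_i|^b,c_i)^T$ with i.i.d.\ Cauchy variables $c_i$, and let $\bb_0=(0,1,0)^T$. Assumption \ref{A1} holds for all $b,\gam>0$, although $E|\bx_1|=\infty$. For $b<1$ we have $\tau(t)\asymp t^{2-1/(1-b)}$, and for $b\ge1$ it vanishes for large $t$. Hence \eqref{clt} holds exactly when $b>1/2$, and $b=1/2$ falls under Theorem \ref{T3}.
\end{remark}

\subsection{Asymptotic covariance matrix}

In the contaminated model, let $J_0$ be the value of $J$ at $\delta=0$, and let
\[
\Delta^\sharp:=\gam^2\iint w(\bx)^2\{\theta\bmu-u_h(\ve)\bx\}^{\otimes2}h(\ve)^{1+2\gam}d\ve\,\pi(d\bx),\qquad
\Gamma:=\int w^2(\bx-\bmu)^{\otimes2}d\pi .
\]

\begin{prop}\label{P:cov}
In the setting of Lemma \ref{L:model}, under Assumptions \ref{A1} and \ref{A3},
\begin{equation}\label{cov}
\Sigma=\frac{1}{1-\delta}\,J_0^{-1}\Delta^\sharp J_0^{-1}-(\gam\theta C)^2J_0^{-1}\Gamma J_0^{-1}.
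\end{equation}
The matrix $J_0^{-1}\Delta^\sharp J_0^{-1}$ is the symmetric part of the covariance matrix stated in \cite[Theorem 4.1]{HM}. Under \eqref{T}, a consistent estimator of $\Sigma$ is obtained by substituting $\hat\Pi_j(s)$ for $\Pi_j(s)$ and $\hat\delta:=1-A_n(\bh)/\{CB_n(\bh)\}$ for $\delta$.
\end{prop}

Thus the formula of \cite{HM} is too large even at $\delta=0$, unless $\pi$ is a point mass. In their computation of the quadratic characteristic, the average of the squared conditional means is replaced by the square of their average. The estimator $\hat\delta$ is due to Kanamori and Fujisawa \cite{KaF}, and the factor $1/(1-\delta)$ appears for i.i.d.\ samples in \cite{FE,KaF}.

\subsection{Threshold for the rejection of outliers}\label{s:out}

\begin{prop}\label{P:out}
Consider the model of Lemma \ref{L:model} with $\delta\in(0,1)$ and $\rho$ from \eqref{rho}. Suppose that Assumption \ref{A1} and \eqref{T} hold.
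\begin{enumerate}
\item[\rm(i)] Let $\rho(\ve^*_{n,i})\ge a\log n$ for all $i\in\mco_n$, where $a>1/(2\gam)$. Suppose either that all $\ve^*_{n,i}>1$, or that $\mcb$ is bounded and $n^{-1}\sumi e^{K|\bx_i|}=O_p(1)$ for every $K$. Then Assumption \ref{A3} holds, and hence so does \eqref{clt}.
\item[\rm(ii)] For the LPRE or the LSRE with $x_{i1}=1$, let all $\ve^*_{n,i}$ equal a number $\ve_n^*$ with $\rho(\ve_n^*)=a\log n$, where $0<a<1/(2\gam)$. Then no sequence of minimizers is $\sqrt n$-consistent.
\end{enumerate}
\end{prop}

For the LPRE, the critical ratio between an outlier and its regression value is therefore about $(\log n)/(2\gam)$, whatever the proportion $\delta$.

\begin{remark}
Outliers near zero do require a restriction on $\mcb$. Suppose that $x_{i1}=1$ and let $y_1\to0$ with the other data fixed. At $\bb=(\log y_1,0,\dots,0)^T$ we have $A_nB_n^{-\theta}\ge h(1)^\gam(ny_1)^{-\theta}\to\infty$, whereas $A_nB_n^{-\theta}\le\|k\|_\infty B_n^{1-\theta}$ stays bounded on bounded sets. Hence the minimizer over $\R^p$ leaves every bounded set.
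\end{remark}

\section{Discussion}\label{s:disc}

Within the class of predictor distributions for which the moments in the covariance formula exist, we have characterized the normal limit for stationary or exogenous predictors. Theorem \ref{T2} has a practical consequence: with exponential-tailed predictors, too large a $\gam$ destroys the $\sqrt n$ rate.

We have not identified the limit law when condition (a) of Theorem \ref{T2} fails or when $\tau$ is unbounded. Nor do we claim that Assumption \ref{A2} is minimal. The outlier probability was taken to be independent of the predictors, since this form of the $\gam$-likelihood is otherwise biased in general \cite{KF18}.

\appendix

\section{Proof of Theorem \ref{T1}}\label{a:main}

We write w.h.p.\ for ``with probability tending to one''. Let $F(z,u):=e^{-\gam u}k(z-u)$. Then
\[
A_n(\bb_0+\bd)=\sumi w_iF(z_i,\bx_i^T\bd)+D_n(\bb_0+\bd),\qquad D_n(\bb):=\sum_{i\in\mco_n}f(y_i|\bx_i;\bb)^\gam .
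\]
With $\ve=e^{z-u}$ we have
\begin{equation}\label{env}
F(z,u)=e^{-\gam z}\{\ve h(\ve)\}^\gam\lesssim e^{-\gam z},\qquad
\bar m(z,u):=e^{-\gam u}k(z-u)^{1+\gam}=F(z,u)h(\ve)^{\gam^2}\lesssim e^{-\gam z}.
\end{equation}
Also $\bar m(z,u)\to0$ as $|u|\to\infty$, because $\ve h(\ve)\to0$ at $0$ and $h(\ve)\to0$ at $\infty$.

The derivative of $F(z_1,\cdot)$ at $0$ is a.s.\ $\dot F(z_1)$, where $\dot F:=\psi-\gam\theta k$ is bounded. Since $EF(z_1,u)=e^{-\gam\theta u}q(u)$, dominated convergence gives $E\psi(z_1)=0$. The remainder $r(z,u):=F(z,u)-F(z,0)-u\dot F(z)$ therefore satisfies
\begin{equation}\label{Er}
E\,r(z_1,u)=\tfrac12(\gam^2\theta^2q_0-\kappa)u^2+o(u^2),\qquad u\to0.
\end{equation}

We begin with three lemmas.

\begin{lemma}\label{L1}
Let Assumption \ref{A1} hold and let $Eb(z_1)<\infty$. If $|\zeta(\bx,z)|\le\bar w(\bx)b(z)$, then
\[
\frac1n\sumi\zeta(\bx_i,z_i)\cip\int E\zeta(\bx,z_1)\,\pi(d\bx).
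\]
If functions $\zeta_n$ obey the same bound and tend to $0$ pointwise, then $n^{-1}\sumi\zeta_n(\bx_i,z_i)\cip0$.
\end{lemma}

\begin{proof}
For $\zeta I(\bar wb\le M)$, use the $L^2$ law of large numbers for bounded martingale differences, and apply Assumption \ref{A1} to the conditional means. The rest is at most $X_i:=\bar wbI(\bar wb>M)$ evaluated at $(\bx_i,z_i)$. The average of $E(X_i|\mcf_{i-1})$ converges in probability to a number that tends to $0$ as $M\to\infty$. Lenglart's inequality
\[
P\Big(\sum X_i>s\Big)\le t/s+P\Big\{\sum E(X_i|\mcf_{i-1})>t\Big\}
\]
then proves the first claim. For the second, apply the first to $\sup_{n\ge M}|\zeta_n|$ and let $M\to\infty$.
\end{proof}

The next lemma is a finite bracketing property. Adams and Nobel \cite{AN} proved results of this kind for general Vapnik--Chervonenkis classes; we give a direct argument.

\begin{lemma}\label{L2}
For a finite measure $\nu$ on $\R^p$ and $\eta>0$, there is a finite cover of $\R^p$ by sets $S$ such that $\int o_S\,d\nu<\eta$, where $o_S(\bx):=\sup_{\bd,\bd'\in S}|\arctan(\bx^T\bd)-\arctan(\bx^T\bd')|$.
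\end{lemma}

\begin{proof}
The function $o_S$ is lower semicontinuous, hence measurable. We use induction on the dimension of a subspace $L$ carrying $\nu$, dimension zero being trivial. Only the projection of $\bd$ onto $L$ matters, so it suffices to cover $L$.

For a unit vector $\bom\in L$, let $S=\{\bd\in L:|\bd|>M,\ |\bd/|\bd|-\bom|<1/M\}$. If $\bx^T\bom\ne0$, then $o_S(\bx)\to0$ as $M\to\infty$. Choose $M=M(\bom)$ so that the integral of $o_S$ over $\{\bx^T\bom\neq0\}$ is below $\eta/2$. Then intersect $S$ with the members of the cover that the induction hypothesis gives for $\eta/2$ and the restriction of $\nu$ to $L\cap\bom^\perp$.

By compactness of the sphere, finitely many of the sets $S$ cover $L$ outside a ball. The ball is covered by finitely many sets of a small diameter $t$, for which $o_S(\bx)\le4\wedge t|\bx|$.
\end{proof}

Write $u_i=u_i(\bv):=\bx_i^T\bv/\sqrt n$ and $\bar u:=(-1)\vee(u\wedge1)$, and let $r^\circ(z,u):=r(z,\bar u)-Er(z_1,\bar u)$. The third lemma is a martingale form of Pollard's stochastic differentiability \cite{P}. It uses only Assumption \ref{A2}.

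\begin{lemma}\label{L3}
Let $a_{ni}$ be $\mcf_{i-1}$-measurable. Suppose that $n^{-1}\sumi a_{ni}^2|\bx_i|^2=O_p(1)$ and that $n^{-1}\sumi a_{ni}^2|\bx_i|^2I(|\bx_i|>\eta\sqrt n)\cip0$ for every $\eta>0$. Then $M_n(\bv):=\sumi a_{ni}r^\circ(z_i,u_i)$ satisfies
\[
\sup_{\bv\in\R^p}|M_n(\bv)|/(1+|\bv|^2)\cip0.
\]
\end{lemma}

\begin{proof}
Replace $a_{ni}$ by $0$ whenever $n^{-1}\sum_{j\le i}a_{nj}^2|\bx_j|^2>L$. This preserves predictability and, for large $L$, changes $M_n$ only with small probability. We may thus assume that $n^{-1}\sumi a_{ni}^2|\bx_i|^2\le L$.

The function $r^\circ(z,\cdot)$ vanishes at $0$ and is Lipschitz uniformly in $z$. For $l>p\vee2$, Burkholder's inequality gives
\[
E|M_n(\bv)-M_n(\bv')|^l\lesssim|\bv-\bv'|^l .
\]
The same bound, with the same constant, holds for $M_n(R\,\cdot)/R$. By the Kolmogorov--Chentsov theorem, $M_n$ is tight in the space of continuous functions on each ball, and $E\sup_{|\bv|\le R}|M_n(\bv)|\lesssim R$. Summing over dyadic shells, we get $E\sup_{|\bv|\ge R}|M_n(\bv)|/|\bv|^2\lesssim1/R$.

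It remains to show that $M_n(\bv)\cip0$ for fixed $\bv$. The function $s(u):=E\{r^\circ(z_1,u)^2\}/u^2$ is bounded, and it tends to $0$ as $u\to0$ by dominated convergence. Hence $\sum a_{ni}^2u_i^2s(u_i)$ is bounded and tends to $0$ in probability. Its expectation is $E\{M_n(\bv)^2\}$.
\end{proof}

\subsection{Consistency}

The estimator maximizes $Q_n:=(A_n/n)(B_n/n)^{-\theta}$. Let $Q_n^\circ$ be the same expression with $A_n-D_n$ in place of $A_n$. Since $D_n\le\|k\|_\infty B_n$, Assumption \ref{A3} gives
\[
0\le Q_n-Q_n^\circ\lesssim(D_n/n)^{1-\theta}\cip0\qquad\text{uniformly on }\mcb.
\]
By Lemma \ref{L1}, $Q_n^\circ(\bb_0)^{1+\gam}\cip\Pi_0q_0^{1+\gam}$.

We turn $Q_n^\circ$ into a sum by the enlarged-model device of \cite{KaF}. Put
\[
m(z,c,u):=e^{-\gam u}\{(1+\gam)c^\gam k(z-u)-\gam c^{1+\gam}\}.
\]
At $c=(A_n-D_n)/B_n\in[0,\|k\|_\infty]$, evaluated at $\bb_0+\bd$, we have
\[
Q_n^\circ(\bb_0+\bd)^{1+\gam}=\frac1n\sumi w_i\,m(z_i,c,\bx_i^T\bd).
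\]
Young's inequality $(1+\gam)c^\gam a-\gam c^{1+\gam}\le a^{1+\gam}$ shows that $m\le\bar m$. Applied to $ce^{-\theta u}$ and $q(u)$, it also shows that $Em(z_1,c,u)\le q(u)^{1+\gam}$.

Let $\chi:\R\to[0,1]$ be smooth, compactly supported and equal to $1$ on $[-R,R]$. Then
\[
m(z,c,u)\le\chi(u)m(z,c,u)+\bar m_R(z),\qquad \bar m_R(z):=\sup_{|u|\ge R}\bar m(z,u),
\]
and $E\bar m_R(z_1)\to0$ as $R\to\infty$ by \eqref{env}. The function $\chi m$ is bounded. It is Lipschitz in $\arctan u$ and uniformly continuous in $c\in[0,\|k\|_\infty]$, uniformly in the other arguments.

Take a finite grid for $c$ and one point from each set $S$ in Lemma \ref{L2}, with $d\nu=w\,d\pi$. Apply Lemma \ref{L1} at these points and to the functions $wo_S$. This shows that $n^{-1}\sum w_i(\chi m)(z_i,c,\bx_i^T\bd)$ converges in probability uniformly in $c$ and $\bd\in\R^p$. Letting $R\to\infty$, we conclude that, uniformly in $\bd$,
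\begin{equation}\label{glob}
Q_n^\circ(\bb_0+\bd)^{1+\gam}\le\int w(\bx)\,q(\bx^T\bd)^{1+\gam}\pi(d\bx)+o_p(1).
\end{equation}

By \eqref{env}, $q(u)=E\{\bar m(z_1,u)^{1/(1+\gam)}\}$ is continuous and vanishes at $\pm\infty$. Assumption \ref{A2} then gives $q(u)^{1+\gam}\le q_0^{1+\gam}-c_1(u^2\wedge1)$ for some $c_1>0$. The integral $\int w\{(\bx^T\bom)^2\wedge1\}d\pi$ is continuous and positive on the unit sphere. Hence the integral in \eqref{glob} is at most $\Pi_0q_0^{1+\gam}-c_2(|\bd|^2\wedge1)$ for some $c_2>0$.

Fix any closed ball in $\mcb$ centered at $\bb_0$. We have shown that, w.h.p., the supremum of $Q_n$ outside it is smaller than $Q_n(\bb_0)$. Since $Q_n$ is continuous, $\bh$ exists w.h.p., and $\bh\cip\bb_0$.

\subsection{Local expansion and rate of convergence}

Choose $d_n\to0$ such that $d_n\sqrt n\to\infty$ and $|\bh-\bb_0|\le d_n$ w.h.p. From now on $A_n(\bv)$ means $A_n(\bb_0+\bv/\sqrt n)$, and similarly for $B_n$ and $D_n$. We write $X_n\approx X_n'$ if
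\[
\sup_{|\bv|\le d_n\sqrt n}|X_n(\bv)-X_n'(\bv)|/(1+|\bv|^2)\cip0 .
\]
In this range $|u_i|\le d_n|\bx_i|$. Hence Lemma \ref{L1} gives, for every bounded function $s$ with limit $s_0$ at $0$,
\begin{equation}\label{quad}
\sumi w_iu_i^2s(u_i)\approx s_0\,\bv^T\Pi_2\bv .
\end{equation}

\emph{The numerator.} Separating the cases $|u_i|\le\eta_0$ and $|u_i|>\eta_0$, we find
\[
|D_n(\bv)-D_n(\bm0)|\lesssim\frac{|\bv|}{\sqrt n}\sum_{i\in\mco_n}w_i|\bx_i|\lambda(\log\ve^*_{n,i})
+\frac{|\bv|^2}{n}\sum_{i\in\mco_n}|\bx_i|^2\sup_{\bb\in\mcb}f(y_i|\bx_i;\bb)^\gam .
\]
Thus Assumption \ref{A3} alone yields
\begin{equation}\label{D}
D_n(\bv)\approx D_n(\bm0),\qquad D_n(\bm0)=o_p(\sqrt n).
\end{equation}
By \eqref{env}, $|r(z,u)-r(z,\bar u)|\lesssim(1+e^{-\gam z})u^2I(|u|>1)$. Since $|u_i|>1$ forces $|\bx_i|>1/d_n$, Lemma \ref{L1} gives $\sum w_ir(z_i,u_i)\approx\sum w_ir(z_i,\bar u_i)$. Lemma \ref{L3} with $a_{ni}=w_i$, together with \eqref{Er} and \eqref{quad}, now shows that
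\begin{equation}\label{Aexp}
A_n(\bv)-A_n(\bm0)\approx\sumi w_i\dot F(z_i)u_i+\tfrac12(\gam^2\theta^2q_0-\kappa)\bv^T\Pi_2\bv .
\end{equation}

\emph{The denominator.} Let $\Lambda(u):=e^{-\gam u}-1+\gam u$ and define the barrier
\[
\Phi_n(\bv):=\sumi w_i\{\Lambda(u_i)-\Lambda(\bar u_i)\}.
\]
It is convex and nonnegative, $\Phi_n(\bm0)=0$, and only indices with $|u_i|>1$ contribute to it. Put $W_n:=\sum w_i$, $\bar{\bx}_n:=\sum w_i\bx_i/W_n$ and $B_n^\circ:=B_n-\Phi_n$. By \eqref{quad},
\begin{equation}\label{Bexp}
B_n^\circ(\bv)-W_n\approx-\gam W_n\bar{\bx}_n^T\bv/\sqrt n+\tfrac12\gam^2\bv^T\Pi_2\bv .
\end{equation}

\emph{The ratio.} Let $a_n:=A_n(\bv)/A_n(\bm0)-1$ and $b_n:=B_n^\circ(\bv)/W_n-1$. We have $A_n(\bm0)/n\cip q_0\Pi_0$, $W_n/n\cip\Pi_0$ and $n^{-1}\sum w_i\bx_i\dot F(z_i)\cip-\gam\theta q_0\Pi_1$. Hence, uniformly in $|\bv|\le d_n\sqrt n$,
\[
\sqrt n\,a_n=-\gam\theta\bmu^T\bv+o_p(1+|\bv|),\qquad \sqrt n\,b_n=-\gam\bmu^T\bv+o_p(1+|\bv|).
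\]
In particular, $a_n$ and $b_n$ tend to $0$ uniformly. Expanding the logarithms to second order gives
\begin{align*}
A_n(\bm0)\log(1+a_n)&\approx\sumi w_i\dot F(z_i)u_i+\tfrac12(\gam^2\theta^2q_0-\kappa)\bv^T\Pi_2\bv-\tfrac12\gam^2\theta^2q_0\Pi_0(\bmu^T\bv)^2,\\
A_n(\bm0)\log(1+b_n)&\approx-\gam A_n(\bm0)\bar{\bx}_n^T\bv/\sqrt n+\tfrac12\gam^2q_0\{\bv^T\Pi_2\bv-\Pi_0(\bmu^T\bv)^2\}.
\end{align*}
Subtract $\theta$ times the second line from the first. Because $\gam^2\theta(1-\theta)=\gam\theta^2$, the quadratic terms add up to $-|\bv|_J^2/2$. Because $\sum w_i(\bx_i-\bar{\bx}_n)=\bm0$, the linear terms are
\begin{equation}\label{lin}
\sumi w_i\dot F(z_i)u_i+\gam\theta A_n(\bm0)\frac{\bar{\bx}_n^T\bv}{\sqrt n}
=\frac{\bv^T\{\bY_n+\gam\theta D_n(\bm0)\bar{\bx}_n\}}{\sqrt n},
\end{equation}
where
\[
\bY_n:=\sumi w_i\left[\bx_i\psi(z_i)-\gam\theta(\bx_i-\bar{\bx}_n)\{k(z_i)-q_0\}\right].
\]

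The variables $\bm\xi(\bx_i,z_i)$ have conditional mean zero, and $|\bm\xi|^2\lesssim\bar w$. Lemma \ref{L1} gives the conditional Lindeberg condition and the convergence of the averaged conditional covariances to $\Delta$. The martingale central limit theorem \cite[Corollary 3.1]{HH}, applied after stopping as in Lemma \ref{L3}, yields $\bU_n\cil N_p(\bm0,\Sigma)$. In the same way $\sum w_i\{k(z_i)-q_0\}=O_p(\sqrt n)$. As $\bar{\bx}_n\cip\bmu$, it follows that $\bY_n/\sqrt n=J\bU_n+o_p(1)$. We have proved that
\begin{equation}\label{key}
L_n(\bv):=\gam A_n(\bm0)\{\ell_{\gam,n}(\bb_0)-\ell_{\gam,n}(\bb_0+\bv/\sqrt n)\}\approx\bv^TJ\bU_n-\tfrac12|\bv|_J^2-H_n(\bv),
\end{equation}
where
\[
H_n(\bv):=\theta A_n(\bm0)\log\{1+\Phi_n(\bv)/B_n^\circ(\bv)\}\ge0 .
\]
If $\bv_n=O_p(1)$ and one of $H_n(\bv_n)$, $\Phi_n(\bv_n)$ is $O_p(1)$, then so is the other, and $H_n(\bv_n)=\theta q_0\Phi_n(\bv_n)+o_p(1)$. Since $L_n(\hv)\ge0$, \eqref{key} gives
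\begin{equation}\label{tight}
\hv=O_p(1),\qquad\Phi_n(\hv)=O_p(1).
\end{equation}
For $s\in(0,1)$, convexity gives $\Phi_n(s\hv)\le\Phi_n(\hv)$. Thus $L_n(\hv)\ge L_n(s\hv)$ implies
\[
\hv^TJ\bU_n\ge\tfrac12(1+s)|\hv|_J^2-o_p(1).
\]
Letting $s\uparrow1$, we obtain $\hv^TJ\bU_n\ge|\hv|_J^2-o_p(1)$, which is \eqref{shrink}. This proves (i).

\subsection{Asymptotic normality and the plug-in estimators}

For $R\ge1$, let $\mathcal I_n:=\{i\le n:|\bx_i|>\sqrt n/R\}$. By Lemma \ref{L1},
\begin{equation}\label{In}
\sum_{i\in\mathcal I_n}w_i\le\frac{R^2}n\sum_{i\in\mathcal I_n}w_i|\bx_i|^2\cip0 .
\end{equation}
Assume \eqref{T}. Since $\Lambda(u)\le e^{\gam|u|}$,
\[
\sup_{|\bv|\le R}\Phi_n(\bv)\le T_n(\gam R)+e^{\gam R}\sum_{i\in\mathcal I_n}w_i\cip0 .
\]
Then $L_n(\hv)\ge L_n(\bU_n)$ and \eqref{key} give $|\hv-\bU_n|_J^2\cip0$.

On $\{|\hv|\le R\}$ and for $l=1,2$, replacing $\bh$ by $\bb_0$ changes $\hat\Pi_j(l\gam)$ by at most
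\[
\frac1n\sumi(1+|\bx_i|^2)\,w_i^l\,\big(e^{2\gam R|\bx_i|/\sqrt n}-1\big).
\]
The terms with $|\bx_i|\le\sqrt n$ contribute $o_p(1)$ by Lemma \ref{L1}. For the others, $(1+|\bx_i|^2)/n\le4e^{|\bx_i|/\sqrt n}$, so they contribute at most $4T_n(2\gam R+1)^l\cip0$. Assumption \ref{A1} completes the proof of (ii).

\subsection{Necessity}

Assume \eqref{clt}. Any subsequential limit in law $(\bm V,\bU)$ of $(\hv,\bU_n)$ satisfies $|\bm V|_J^2+|\bm V-\bU|_J^2\le|\bU|_J^2$ a.s., by \eqref{shrink}. Both marginals are $N_p(\bm0,\Sigma)$, so taking expectations gives $\bm V=\bU$. Hence
\begin{equation}\label{al}
\hv-\bU_n\cip\bm0 .
\end{equation}

We have $T_n(K)^2\le T_n(0)T_n(2K)$, and $T_n(0)\cip0$ by \eqref{In}. It therefore suffices to show that $T_n(K)$ is tight for each $K$. Suppose it is not. Finitely many cones $\{\bx:\bx^T\bom\ge|\bx|/2\}$ with $|\bom|=1$ cover $\R^p$. For one of them, the part $T_n^{\bom}$ of $T_n(K)$ contributed by the predictors in the cone is not tight.

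Choose $u_0\ge1$ such that
\begin{equation}\label{low}
\Lambda(-u)-\Lambda(-1)\ge e^{\gam u}/2\qquad(u\ge u_0),
\end{equation}
and then $R$ with $R/2-1\ge u_0\vee(K/\gam)$. If $|\bv+R\bom|\le1$ and $\bx$ lies in the cone, then $-\bx^T\bv\ge(R/2-1)|\bx|$. Consequently
\begin{equation}\label{wall}
\Phi_n(\bv)\ge T_n^{\bom}/2\qquad\text{whenever }|\bv+R\bom|\le1 .
\end{equation}

Let $n':=\lceil n/2\rceil$. There is an $\mcf_{n'}$-measurable variable $0\le T_n'\le T_n^{\bom}$ that is not tight. In the stationary case, take the terms with $i\le n'$ and note that $P(T_n^{\bom}>2M)\le2P(T_n'>M)$. In the independent case, use the filtration $\mcf_i=\sigma(\bx_1,\bx_2,\dots;\ve_1,\dots,\ve_i)$ and take $T_n'=T_n^{\bom}$.

Split $\bU_n=\bU_n'+\bU_n''$ into the terms with $i\le n'$ and those with $i>n'$. Since $\bU_n'$ is tight, there are a subsequence, numbers $t_n\to\infty$ and a vector $\bm u^*$ such that the events
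\[
\Omega_n:=\{T_n'>t_n,\ |\bU_n'-\bm u^*|<1/4\}\in\mcf_{n'}
\]
have probabilities bounded away from $0$. Conditioning on $\Omega_n$ preserves convergence in probability. For $i>n'$, it also preserves the conditional law of $\ve_i$ given $\mcf_{i-1}$. The martingale central limit theorem thus gives $\bU_n''\cil N_p(\bm0,\Sigma/2)$ under $P(\cdot|\Omega_n)$.

As $\Sigma$ is nonsingular, the events $\Omega_n\cap\{|\bU_n''+\bm u^*+R\bom|<1/4\}$ also have probabilities bounded away from $0$. On them $|\bU_n+R\bom|<1/2$. By \eqref{al} and \eqref{wall}, $\Phi_n(\hv)\ge t_n/2$ with probability bounded away from $0$. This contradicts \eqref{tight} and proves (iii).

\subsection{Identically distributed predictors}

Put $\alpha_i:=\bx_i^T\bb_0$. By \eqref{In}, $\min_{i\in\mathcal I_n}\alpha_i\cip\infty$, where $\min\emptyset=\infty$. We claim that, if every $\bx_i$ has law $\pi$ and $\tau$ is bounded, then
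\begin{equation}\label{sum}
\sum_{i\in\mathcal I_n}e^{-s\alpha_i}\cip0\qquad\text{for all }s>0,\ R\ge1 .
\end{equation}
Indeed, the expected sum of the terms with $\alpha_i\ge0$ is at most $\sum_{j\ge0}e^{-sj}p_{nj}$, where
\[
p_{nj}:=n\,\pi\{|\bx|>\sqrt n/R,\ j\le\bx^T\bb_0<j+1\}.
\]
We have $p_{nj}\le R^2(j+2)^2\sup_t\tau(t)$. For each $j$ we also have
\[
p_{nj}\le R^2e^{\gam(j+1)}\int_{|\bx|>\sqrt n/R}w|\bx|^2d\pi\to0.
\]
Dominated convergence proves \eqref{sum}.

If $\tau(t)\to0$, a union bound shows that w.h.p.\ $K|\bx_i|/\sqrt n\le\gam(1+|\alpha_i|)/2$ for all $i\le n$. Then, with $R=1$, w.h.p.\ $T_n(K)\le e^{\gam/2}\sum_{i\in\mathcal I_n}e^{-\gam\alpha_i/2}$, and \eqref{T} follows from \eqref{sum}.

Conversely, let the predictors be i.i.d.\ and assume \eqref{clt}. By (iii), $T_n(\gam)\cip0$. A single index with $|\bx_i|>\sqrt n(1+|\alpha_i|)$ makes $T_n(\gam)\ge1$. Hence $\{1-\tau(\sqrt n)/n\}^n\to1$, that is, $\tau(\sqrt n)\to0$. Since $\tau(t)/t^2$ is nonincreasing, $\tau(t)\to0$. This proves (iv). \qed

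\section{Proofs of Theorems \ref{T2} and \ref{T3}}\label{a:two}

\subsection{Proof of Theorem \ref{T2}}

Under (a), $\bar w(\bx_1)$ is integrable, because $w$ is bounded on the unit ball and $w\le1+w^2$. The ergodic theorem gives Assumption \ref{A1}, and $E|\bx_1|^2<\infty$ gives $\tau(t)\to0$. Thus (a) implies (b) by Theorem \ref{T1}, and clearly (b) implies (c).

Suppose that (a) fails. We may take all predictors to be $\mcf_0$-measurable. Put
\[
\sigma_n^2:=\frac1n\sumi w_i^2|\bx_i|^2,\qquad N_n:=\frac1n\sumi w_i|\bx_i|^2 .
\]
By the ergodic theorem, a.s.\ $\sigma_n\to\infty$, $\max_{i\le n}|\bx_i|^2/n\to0$ and $\liminf W_n/n>0$. For every $M$,
\[
N_n\le\frac Mn\sumi|\bx_i|^2+\sigma_n\Big\{\frac1n\sumi|\bx_i|^2I(w_i>M)\Big\}^{1/2},
\]
so that $N_n=o(\sigma_n)$ a.s. By the Cauchy--Schwarz inequality,
\[
|\bar{\bx}_n|\le n\sigma_n/W_n=O(\sigma_n),\qquad |\bar{\bx}_n|^2/n\le N_n/W_n\le\max_{i\le n}|\bx_i|^2/n\to0.
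\]

Fix $R$. The following estimates are uniform in $|\bv|\le R$, where $\max_i|u_i|\to0$. Lemma \ref{L3} with $a_{ni}=w_i/(\sigma_n\vee1)$, together with \eqref{Er} and \eqref{D}, gives
\[
A_n(\bv)=A_n(\bm0)+\sumi w_i\dot F(z_i)u_i+o_p(\sigma_n).
\]
Taylor's formula gives
\[
\{B_n(\bv)/W_n\}^{-\theta}=1+\gam\theta\,\bar{\bx}_n^T\bv/\sqrt n+O(N_n/W_n).
\]
We multiply these expansions. Since $A_n(\bm0)\le\|k\|_\infty W_n$ and $\sum w_i|u_i|\le R(W_nN_n)^{1/2}$, the second-order terms are $O(N_n)$. By \eqref{lin} and \eqref{D},
\begin{equation}\label{lin2}
A_n(\bv)\{B_n(\bv)/W_n\}^{-\theta}=A_n(\bm0)+\bv^T\bY_n/\sqrt n+o_p(\sigma_n).
\end{equation}

Given $\mcf_0$, the summands $\bY_{ni}$ of $\bY_n$ are independent and centered. With $s_i^2:=w_i^2(|\bx_i|^2+|\bx_i-\bar{\bx}_n|^2)$, Assumption \ref{A2} gives
\[
|\bY_{ni}|^2\lesssim s_i^2\lesssim E(|\bY_{ni}|^2|\mcf_0).
\]
Hence $E(|\bY_n|^4|\mcf_0)\lesssim\{E(|\bY_n|^2|\mcf_0)\}^2$ and $n\sigma_n^2\lesssim E(|\bY_n|^2|\mcf_0)$. By the Paley--Zygmund inequality, $P(|\bY_n|/\sqrt n\ge c\sigma_n)\ge c$ for some $c>0$ and all $n$.

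If (c) held, we could choose $R$ with $P(|\hv|\le R-1)\ge1-c/2$ for large $n$. With probability at least $c/2-o(1)$, the left side of \eqref{lin2} would then be strictly larger at $\hv+\bY_n/|\bY_n|$ than at its maximizer $\hv$. So (c) fails. \qed

\subsection{Proof of Theorem \ref{T3}}

Fix $\eta\in(0,1)$ and $R\ge1$, and let $|\bv|\le R$. Only indices in $\mathcal I_n$ contribute to $\Phi_n(\bv)$, and w.h.p.\ all of them have $\alpha_i\ge u_0$.

If $\bv\in(1-\eta)\mcc_n$, then $-u_i\le(1-\eta)(1+\alpha_i)$ for these indices. For $|u|>1$ we have $\Lambda(u)\le e^{-\gam u}+\gam u^2$. By \eqref{In} and \eqref{sum},
\[
\Phi_n(\bv)\le e^\gam\sum_{i\in\mathcal I_n}e^{-\gam\eta\alpha_i}+\frac{\gam R^2}n\sum_{i\in\mathcal I_n}w_i|\bx_i|^2\cip0 .
\]
If $\bv\notin(1+\eta)\mcc_n$, some index has $-u_i>(1+\eta)(1+|\alpha_i|)$. It belongs to $\mathcal I_n$, and \eqref{low} gives
\[
\Phi_n(\bv)\ge\tfrac12\exp\Big(\gam\eta\min_{i\in\mathcal I_n}\alpha_i\Big)\cip\infty .
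\]

The second bound and \eqref{tight} show that $\tilde{\bv}_n:=\hv/(1+\eta)\in\mcc_n$ w.h.p. Since $\bm0\in\mcc_n$, we have $|\bv_n^*|_J\le|\bU_n|_J$, and the first bound gives $H_n((1-\eta)\bv_n^*)\cip0$. Comparing $\hv$ with $(1-\eta)\bv_n^*$ in \eqref{key}, we find
\[
|\hv-\bU_n|_J^2\le|(1-\eta)\bv_n^*-\bU_n|_J^2+o_p(1).
\]
The projection inequality for the convex set $\mcc_n$ then yields, w.h.p.,
\[
|\tilde{\bv}_n-\bv_n^*|_J^2\le|\tilde{\bv}_n-\bU_n|_J^2-|\bv_n^*-\bU_n|_J^2\le\eta\,O_p(1)+o_p(1),
\]
where the $O_p(1)$ term does not depend on $\eta$. Let $\eta\downarrow0$. \qed

\section{Proofs for the contaminated model}\label{a:cont}

\subsection{Proof of Lemma \ref{L:model}}

Part 1 of Assumption \ref{A2} holds because a Lipschitz function is differentiable almost everywhere. Let $\phi(z):=e^zh(e^z)$ and $\phi_\theta(z):=e^{-\theta z}\phi(z)$. By H\"older's inequality,
\[
\frac{q(u)}{1-\delta}=e^{-\theta u}\int\phi(z)k(z-u)dz=\int\phi_\theta(z)\phi_\theta(z-u)^\gam dz\le\int\phi_\theta^{1+\gam}dz=C .
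\]
Equality forces $\phi_\theta(\cdot-u)=\phi_\theta$. Since $\phi_\theta^{1+\gam}$ is positive and integrable, this means $u=0$.

The function $\phi$ is locally Lipschitz, $\phi'=u_h(e^z)\phi$ is integrable, and $k$ and $k'$ are bounded. Hence $\int\phi(z)k(z-u)dz$ is twice continuously differentiable in $u$. Its first two derivatives at $0$ are $-\int\phi k'=\int\phi'k$ and $-\int\phi'k'$. Therefore
\[
-q''(0)=(1-\delta)\int(\phi'-\theta\phi)(k'+\theta k)\,dz.
\]
The formula for $\kappa$ follows from the identity
\begin{equation}\label{psi}
\psi(z)=\gam k(z)\{\theta-u_h(e^z)\}\qquad\text{a.e.}
\end{equation}
We have $\kappa>0$, since $u_h=\theta$ a.e.\ would make $\phi$ proportional to $e^{\theta z}$, which is not integrable.

Finally, if part 3 failed, a nontrivial linear combination of $k'$ and $k$ would be constant a.e.\ on $\R$. Every bounded Lipschitz solution of such an equation is constant, whereas $k$ is positive and tends to $0$ at $\infty$. \qed

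\subsection{Proof of Proposition \ref{P:cov}}

Let $\bm\xi^\sharp:=w\{\bx\psi-\gam\theta(\bx-\bmu)k\}$. By \eqref{psi}, $\bm\xi^\sharp=\gam wk(\theta\bmu-u_h\bx)$ for almost every finite $z$, and $\bm\xi^\sharp=\bm0$ at $z=\infty$. Its second moment is thus $(1-\delta)\Delta^\sharp$. Its conditional mean given $\bx$ is $-\gam\theta q_0w(\bx-\bmu)$, and $\bm\xi$ is obtained by subtracting this mean. Hence
\[
\Delta=(1-\delta)\Delta^\sharp-(\gam\theta q_0)^2\Gamma.
\]
Together with $J=(1-\delta)J_0$ and $q_0=(1-\delta)C$, this gives \eqref{cov}.

In the notation of \cite{HM}, $C(s,h)+C_1(s,h)=\int u_hh^{1+s}d\ve$ and $C_2(s,h)=\int u_h^2h^{1+2s}d\ve$. Moreover, $E\psi(z_1)=0$ means that $\int u_hh^{1+\gam}d\ve=\theta C$. Their matrix $J_\gam$ is therefore
\[
J_\gam=C\Pi_0\Pi_2\int u_h^2h^{1+\gam}d\ve-\theta^2C^2\Pi_1^{\otimes2}=(C\Pi_0/\gam)J_0 .
\]
Expanding the square in $\Delta^\sharp$ shows that $(C\Pi_0/\gam)^2\Delta^\sharp$ is the symmetric part of their $\Delta_\gam$. This proves the second statement.

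By \eqref{Aexp}, \eqref{Bexp} and \eqref{tight}, $A_n(\bh)/B_n(\bh)\cip q_0$, so $\hat\delta\cip\delta$. The right side of \eqref{cov} is continuous in $\delta$ and the moments $\Pi_j(s)$, and Theorem \ref{T1}(ii) applies. \qed

\subsection{Proof of Proposition \ref{P:out}}

(i) For each function in \eqref{rho}, $\rho(e^z)\sim e^{j|z|}$ as $|z|\to\infty$, with $j\in\{1,2\}$. Also $k(z)+|k'(z)|\le\exp\{c|z|-\gam\rho(e^z)\}$ for some $c$ and large $|z|$. Hence, for large $|z|$,
\[
\lambda(z)\le\exp\{-\gam e^{-3\eta_0}\rho(e^z)\}.
\]
Choose $\eta_0$ with $\gam ae^{-3\eta_0}>1/2$. Then $\max_{i\in\mco_n}\lambda(\log\ve_{n,i}^*)=o(n^{-1/2})$, which gives the second condition of Assumption \ref{A3}.

If all $\ve^*_{n,i}>1$, they tend to $\infty$ uniformly. The first condition then follows from \eqref{env}, which gives $f(y_i|\bx_i;\bb)^\gam\lesssim w_i(\ve^*_{n,i})^{-\gam}$ for all $\bb$. In the other case, the summands with $|\bx_i|\le R$ tend to $0$ uniformly, because $\mcb$ is bounded and $k$ vanishes at $\pm\infty$. The remaining summands are $\lesssim e^{-R}e^{K|\bx_i|}$ for some $K$ independent of $R$. Let $n\to\infty$ and then $R\to\infty$.

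(ii) Here $\psi$ is bounded and Lipschitz. Suppose that $\hv=O_p(1)$. The first-order condition for the intercept says that w.h.p.\ $\Psi_n(\bh)=0$, where
\[
\Psi_n(\bb):=\sumi e^{-\gam\bx_i^T\bb}\psi(\log y_i-\bx_i^T\bb).
\]
On $\{|\hv|\le R\}$, with $u_i=u_i(\hv)$,
\[
|\Psi_n(\bh)-\Psi_n(\bb_0)|\lesssim\sumi w_i|u_i|e^{\gam|u_i|}\le\frac{Re^{\gam R}}{\sqrt n}\sumi w_i|\bx_i|+R\,T_n(\gam R+1).
\]
Thus $\Psi_n(\bb_0)=O_p(\sqrt n)$. On the other hand,
\[
\Psi_n(\bb_0)=\sumi w_i\psi(z_i)+\psi(\log\ve_n^*)\sum_{i\in\mco_n}w_i .
\]
The first sum is $O_p(\sqrt n)$ by the martingale central limit theorem. By Lemma \ref{L1}, $n^{-1}\sum_{i\in\mco_n}w_i\cip\delta\Pi_0>0$, and by \eqref{psi}, $|\psi(\log\ve_n^*)|=n^{-\gam a+o(1)}$. Since $\gam a<1/2$, we get $|\Psi_n(\bb_0)|/\sqrt n\cip\infty$, a contradiction. \qed

\end{document}
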